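\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}
\def\pf{\noindent{\bf Proof:} }
\def\J{\mathcal J}
\def\R{\mathcal R}
\def\X{\mathcal X}
\def\ii{\mathrm i}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Family of Globally Convergent Multi-path Congestion Control Algorithms for Networks with Constant Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-path congestion control must reach a fair allocation from delayed feedback, although its natural objective is not strictly concave. Liu et al.\ regularize the objective with parameters $\gamma\in(0,1]$ and $p>1$. They show that a dual algorithm is locally stable if each link has loop gain below $\gamma\pi/(4p)$ and the sources meet two similar conditions. The equilibrium is approximate, and the permitted gain vanishes as the approximation becomes exact.

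We modify the link and source laws. The updates are multiplicative, with small offsets, locally computable caps and some memory. For constant heterogeneous delays and known round-trip times, we prove convergence to the optimal set from every initial history at which the objective is differentiable, provided each link and each route keeps its loop gain at most $4/5$. This bound is independent of $\gamma$, $p$ and the network. It includes $\gamma=0$, the exact multi-path problem. The gains may be retuned on line in any Lipschitz manner that keeps them away from zero, and no rank or nondegeneracy assumption is needed. For the unmodified algorithm with $0<\gamma<1$ we enlarge the local stability region, and we show that it can neither lose the factor $\gamma/p$ nor converge globally on every network.
\end{abstract}

\section{Introduction}
In the fluid model of congestion control, each link posts a price and each source adapts its rates to the prices of its routes. Prices arrive late, so the speed of adaptation has to be limited. The useful limits are \emph{decentralized} and \emph{scalable}: each controller can check its own, and the constants do not deteriorate with the size or capacity of the network. Suppose that a link moves the logarithm of its price at $\kappa_j$ times its excess load. The natural quantity to limit is then its \emph{loop gain} $\kappa_j\sum_{r\ni j}x_rT_r$, where $x_r$ and $T_r$ are the rate and round-trip time of route $r$.

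Several routes per source create an additional obstacle. Utility depends only on the total rate, so an arbitrarily small price difference can move all the traffic of a source. Voice \cite{Voice} therefore regularized the objective with an exponent $p$. Liu et al.\ \cite{Liu} interpolated between his model, $\gamma=1$, and the exact problem, $\gamma=0$. Their main result \cite[Theorem 3]{Liu} gives convergence from a neighborhood of a nondegenerate equilibrium when the loop gains of the links are below $\gamma\pi/(4p)$ and two source conditions hold. It does not cover distant initial states or $\gamma=0$, and its gain bound shrinks with the approximation error.

This paper makes two contributions.

1) For the same model, with constant delays and known round-trip times, we construct a family of algorithms that converges \emph{globally}, for \emph{all} $\gamma\in[0,1]$ and $p>1$, when all loop gains are at most $4/5$ (Theorem~\ref{th:main}). For $\gamma>0$ any constant below $1$ will do. The gains may vary with time if they are Lipschitz and bounded away from zero. A controller can therefore enforce its condition from its own measurements, with no knowledge of the equilibrium. The proof also gives an $O(1/t)$ bound for time averages, uniform in $\gamma$ and $p$.

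2) For the unmodified algorithm of \cite{Liu} with $0<\gamma<1$, we replace its three conditions by a single weaker one. We also show that, on one link, it is unstable when the loop gain exceeds $\gamma\pi/p$, and that its rates can blow up whatever the gains (Theorem~\ref{th:old}). Some change of algorithm is thus unavoidable in 1).

Section~\ref{sec:rel} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:alg} describe the model and the algorithms. Section~\ref{sec:stab} contains the main result, Section~\ref{sec:old} treats the earlier scheme, and Section~\ref{sec:con} concludes. Both theorems are proved in the Appendix.

\section{Related Work}\label{sec:rel}
The optimization framework is due to Kelly, Maulloo and Tan \cite{KMT}. Scalable local conditions were found by Kelly \cite{Kelly} for multiplicative single-path dual algorithms, and by Kelly and Voice \cite{KV} for multi-path primal algorithms, which solve a penalized problem. Table~\ref{tab} compares our result with its two direct predecessors.

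\begin{table}[h]
\centering
\caption{Multi-path schemes with multiplicative prices and heterogeneous delays}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Model & Convergence & Link loop gain\\\hline
Voice \cite{Voice} & $\gamma=1$ & local & $<\pi/(4p)$\\
Liu et al.\ \cite{Liu} & $0<\gamma\le1$ & local & $<\gamma\pi/(4p)$\\
Theorem~\ref{th:main} & $0\le\gamma\le1$ & global & $\le4/5$\\\hline
\end{tabular}
\end{table}

Global results are known for other control laws. Feng et al.\ \cite{Feng12} extended a Lyapunov--Krasovskii argument of Papachristodoulou et al.\ to a multi-path dual algorithm, and in \cite{Feng14} they studied delay robustness for the interpolated model. We have seen only the abstracts of these two papers and do not compare constants with them. Lin and Shroff \cite{LS} solve the exact problem by a proximal method with additive steps. Scattering transformations make primal-dual dynamics with fixed parameters converge under constant delays \cite{Hat}, even without strict convexity \cite{Li}. In those methods the parameters carry units, and the speed does not adapt to the scale of prices and rates. Adapting them is not routine, since standard variable-metric theory imposes a summability condition on the changes \cite{CV}. Cheung and Cole \cite{CC} prove convergence of asynchronous multiplicative price updates in CES and Leontief markets, with a step size that shrinks as goods become perfect substitutes. Our contribution is to obtain exactness and global convergence together, under dimensionless conditions like those of the local theory.

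Several ingredients are borrowed. The price extrapolation is that of Chambolle and Pock \cite{CP}, and anticipation was used for multi-path routing by Paganini and Mallada \cite{PM}. Our memory term resembles a Smith predictor. Paying for a varying step size with Bregman terms saved earlier is the idea of Banker online mirror descent \cite{Banker}; see also \cite{MAO}. Lemma~\ref{le:store} is a continuous-time form of that accounting. Lemma~\ref{le:osc} is a classical estimate from the theory of Hilbert's projective metric.

\section{The Generalized Multi-path Utility Maximization Model}\label{sec:model}
\subsection{Network Model}
There are finite sets of sources, links $\J$ and routes $\R$. A route $r$ is a nonempty set of links and belongs to one source $s(r)$; we also write $r\in s$. Link $j$ has capacity $c_j>0$, and the set $\R_j$ of routes through it is nonempty. The link-route incidence matrix is $A$. The delay from $s(r)$ to $j\in r$ is $T_{rj}\ge0$, the return delay is $T_{jr}\ge0$, and
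\[
T_{rj}+T_{jr}=T_r>0 .
\]
Put $T_{\max}=\max_rT_r$ and $z^\pm=\max(\pm z,0)$.

\subsection{The Objective}
Each utility $U_s$ is twice continuously differentiable and strictly concave on $(0,\infty)$, with $U_s'>0$ and $U_s'(0+)=\infty$. Fix $\gamma\in[0,1]$ and $p,q>1$ with $1/p+1/q=1$. The problem of \cite{Liu} is
\begin{equation}\label{eq:P}
\text{maximize }\ F(x)=\sum_sU_s(h_s^q)\quad\text{subject to }\ Ax\le c,\ x\ge0,
\end{equation}
where
\[
y_s=\sum_{r\in s}x_r,\qquad h_s=\gamma\sum_{r\in s}x_r^{1/q}+(1-\gamma)y_s^{1/q}.
\]
For $\gamma=0$ the objective is $\sum_sU_s(y_s)$. For $\gamma>0$ we adopt {\bf Assumption H} of \cite{Liu}: $y^{1/p}U_s'(y)$ is strictly decreasing.

Let $\X=\{x>0\}$ if $\gamma>0$, and $\X=\{x\ge0: y_s>0\text{ for all }s\}$ if $\gamma=0$. With $\bar y_s=h_s^q$ and $\eta_s=\bar y_s^{1/p}U_s'(\bar y_s)$, we have on $\X$
\begin{equation}\label{eq:grad}
\partial_rF=\eta_s\big(\gamma x_r^{-1/p}+(1-\gamma)y_s^{-1/p}\big),\qquad r\in s,
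\end{equation}
which means $U_s'(y_s)$ when $\gamma=0$. A source computes this from its own rates.

\subsection{Optimal Pairs}
We call links and routes \emph{controllers}, index them by $i$, and write $\xi_j=\mu_j$ for a link price and $\xi_r=x_r$ for a rate. For a constant pair $(x,\mu)$ put $e_j=(Ax-c)_j$ and $e_r=\partial_rF(x)-(A^T\mu)_r$. The pair is \emph{optimal} if it satisfies the Karush--Kuhn--Tucker conditions: $x\in\X$, and $\xi_i\ge0$, $e_i\le0$, $\xi_ie_i=0$ for all $i$. A link is \emph{almost saturated} if $\mu_j=e_j=0$.

Choose caps, as large as desired, with
\begin{equation}\label{eq:caps}
B_r>\min_{j\in r}c_j,\qquad B_j\ge2\max_{r\in\R_j}U'_{s(r)}\big(c_j/|\R_j|\big).
\end{equation}
The \emph{box} is the set where $0\le\xi_i\le B_i$ for all $i$.

\begin{lemma}\label{le:opt}
(i) $F$ is concave, and its Hessian is negative definite if $\gamma>0$. On bounded subsets of $\X$, $\partial_rF\to\infty$ uniformly as $x_r\to0$ if $\gamma>0$, and as $y_{s(r)}\to0$ if $\gamma=0$.

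(ii) Optimal pairs exist, and they satisfy $\mu_j\le B_j/2$ and $x_r<B_r$. A pair in the box with $x\in\X$ is optimal if, for all $i$,
\begin{equation}\label{eq:box}
\xi_i>0\Rightarrow e_i\ge0,\qquad \xi_i<B_i\Rightarrow e_i\le0 .
\end{equation}
\end{lemma}
\pf Part (i) is clear for $\gamma=0$. For $\gamma>0$, the map $h\mapsto U_s(h^q)$ has a positive, decreasing derivative by Assumption H, and $h_s$ has a negative definite Hessian in the rates of $s$. This gives the first claim. The second follows from \eqref{eq:grad}, since $\eta_s$ is bounded away from zero on bounded sets.

Since $\bar y_s\ge x_r$ and $y_s\ge x_r$, formula \eqref{eq:grad} also gives $0<\partial_rF\le U_{s(r)}'(x_r)$ for every $\gamma$. A maximizer of \eqref{eq:P} exists by upper semicontinuity. It lies in $\X$, since otherwise $F$ would have slope $+\infty$ toward any positive feasible point. The constraints are linear, so multipliers exist.

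Now take a pair that is optimal or satisfies \eqref{eq:box}. In both cases the first implication in \eqref{eq:box} holds. If $\mu_j>0$, some $r\in\R_j$ therefore has $x_r\ge c_j/|\R_j|$, and
\[
\mu_j\le(A^T\mu)_r\le\partial_rF\le B_j/2 .
\]
In both cases it follows that $Ax\le c$, so $x_r<B_r$. No cap is attained, and \eqref{eq:box} becomes the definition of optimality. \done

\section{A Family of Multi-path Congestion Control Algorithms}\label{sec:alg}
\subsection{The Algorithms}
Fix offsets $\varepsilon_i>0$, as small as desired, and put
\[
\tilde\xi_i=\xi_i+\varepsilon_i,\quad u_i=\log\tilde\xi_i,\quad
\lambda_r(t)=\sum_{j\in r}\mu_j(t-T_{jr}),\quad
\tilde\lambda_r(t)=\sum_{j\in r}\tilde\mu_j(t-T_{jr}).
\]
A link is driven by its excess load, and a route by its marginal utility less an extrapolated price:
\begin{equation}\label{eq:input}
e_j(t)=\sum_{r\in\R_j}x_r(t-T_{rj})-c_j,\qquad
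e_r(t)=\partial_rF(x(t))-2\lambda_r(t)+\lambda_r(t-T_r).
\end{equation}
Set $\R_r=\{r\}$ and $\psi(g)=\exp(2(g-1)^+)$. Controller $i$ has a weight for each $r\in\R_i$, namely
\begin{equation}\label{eq:w}
w_{jr}(t)=\tilde x_r(t-T_{rj}),\qquad
w_{rr}(t)=\tilde\lambda_r(t)\,\psi\Big(\frac{\tilde x_r(t)}{\tilde x_r(t-T_r)}\Big).
\end{equation}
Its \emph{window} is
\[
n_i(t)=\sum_{r\in\R_i}\int_{t-T_r}^tw_{ir}(\tau)\,d\tau .
\]
Apart from the offsets, $n_j$ is the data that has crossed link $j$ within the last round trip. At a constant state, $n_j=\sum_{r\in\R_j}\tilde x_rT_r$ and $n_r=\tilde\lambda_rT_r$.

Each controller has a gain $\kappa_i(t)>0$, and its loop gain is $\kappa_in_i$. Write
\[
a_i=1/\kappa_i,\qquad m_i=a_i-n_i,\qquad \hat a_i(t)=\max_{0\le\tau\le t}a_i(\tau).
\]
The controller also keeps one number $v_i$, its \emph{reserve}. Links and routes obey the same law:
\begin{align}
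m_i\dot u_i&=\Big[e_i-\sum_{r\in\R_i}w_{ir}(t-T_r)\big(u_i(t)-u_i(t-T_r)\big)-(\dot a_i)^+(u_i-v_i)\Big]_i,\label{eq:u}\\
(2\hat a_i-a_i)\,\dot v_i&=(\dot a_i)^-(u_i-v_i).\label{eq:v}
\end{align}
Here $[z]_i$ is $\max(z,0)$ if $\xi_i=0$, $\min(z,0)$ if $\xi_i=B_i$, and $z$ otherwise.

The reserve acts only while the gain changes. When $\kappa_i$ is constant and $0<\xi_i<B_i$, equation \eqref{eq:u} is equivalent to
\[
\frac{d}{dt}\Big\{\kappa_i\Big(m_iu_i+\sum_{r\in\R_i}\int_{t-T_r}^tw_{ir}u_i\,d\tau\Big)\Big\}=\kappa_ie_i .
\]
The braces contain a weighted mean of recent values of $u_i$. A link thus applies the usual multiplicative rule, with gain $\kappa_j$, to a mean of its recent log-prices. In particular, our $\kappa_j$ corresponds to $\kappa_j/p$ in \cite{Liu}.

\subsection{Solutions}
An \emph{initial history} is a continuous path $(x,\mu)$ in the box on $[-2T_{\max},0]$ with $x(0)\in\X$. We set $v_i(0)=u_i(0)$. A \emph{solution} continues it for $t\ge0$, is locally absolutely continuous there, stays in the box with $x(t)\in\X$, and satisfies \eqref{eq:u}--\eqref{eq:v} almost everywhere.

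For $\theta\in(0,1)$, the gains are \emph{$\theta$-admissible} along a solution if they are Lipschitz, bounded away from zero, and satisfy
\begin{equation}\label{eq:cond}
\kappa_i(t)\,n_i(t)\le\theta\qquad\text{for all $i$ and all }t\ge0 .
\end{equation}

\begin{lemma}\label{le:exist}
(i) Along a solution with $\theta$-admissible gains, $v_i$ stays in $[\log\varepsilon_i,\log(B_i+\varepsilon_i)]$, $x$ stays in a compact subset of $\X$, and each $u_i$ is Lipschitz on $[0,\infty)$.

(ii) Let $\kappa_i=K_i(n_i)$, where $K_i$ is a positive $C^2$ function on $(0,\infty)$ with $nK_i(n)\le\theta$. Then every initial history has a unique solution on $[0,\infty)$, and its gains are $\theta$-admissible.
\end{lemma}
\pf (i) By \eqref{eq:v}, $v_i$ moves toward $u_i$. The weights are bounded above and away from zero on the box, so $m_i\ge(1/\theta-1)n_i$ is bounded away from zero. Every term in the bracket of \eqref{eq:u} other than $\partial_rF$ is bounded. By Lemma~\ref{le:opt}(i) there is $\delta\in(0,\min_rB_r)$ such that the bracket of route $r$ is positive whenever $x_r<\delta$ (for $\gamma>0$) or $y_{s(r)}<\delta$ (for $\gamma=0$). That quantity never falls below the smaller of $\delta$ and its initial value. Hence $\nabla F(x(t))$ and all $\dot u_i$ are bounded.

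(ii) We have
\[
\dot a_i=(1/K_i)'(n_i)\sum_{r\in\R_i}\big(w_{ir}(t)-w_{ir}(t-T_r)\big).
\]
So, without the boundary rule, $\dot u_i$ and $\dot v_i$ are functionals of the past path that are locally Lipschitz in the supremum norm while $x\in\X$. The boundary rule is Skorokhod reflection on an interval, which is Lipschitz in that norm \cite{KLRS}. Picard iteration gives a unique local solution. The box confines $n_i$ to a compact subset of $(0,\infty)$ and bounds $\dot n_i$. Thus the gains are admissible with constants independent of the interval of existence, and the bounds in (i) continue the solution for all time. \done

\section{Delay Stability}\label{sec:stab}
\subsection{Properties of the Scheme}
For positive arguments let $d(z)=z\log z-z+1$ and $D(z,z')=z'd(z/z')$. Then $D\ge0$, with equality only for $z=z'$. Since $D(z,z')+D(z',z)=(z-z')\log(z/z')$, we have $D\le\Delta_i:=B_i\log(1+B_i/\varepsilon_i)$ on $[\varepsilon_i,B_i+\varepsilon_i]^2$.

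The first lemma shows that changes of gain have a bounded total cost, however often they occur.

\begin{lemma}\label{le:store}
Along a solution with $\theta$-admissible gains, for each $i$, each $\xi_i'\in[0,B_i]$ and each $t\ge0$,
\[
\int_0^t\Big\{(\xi_i'-\xi_i)e_i+\sum_{r\in\R_i}w_{ir}(\tau-T_r)D\big(\tilde\xi_i(\tau),\tilde\xi_i(\tau-T_r)\big)+(\dot a_i)^+D(e^{u_i},e^{v_i})\Big\}d\tau\le2\hat a_i(t)\Delta_i .
\]
\end{lemma}
\pf Drop the index $i$ and let $\Phi(u)=D(\xi'+\varepsilon,e^u)$. Then $\Phi'(u)=\xi-\xi'$ and
\begin{equation}\label{eq:breg}
\Phi(v)-\Phi(u)-\Phi'(u)(v-u)=D(e^u,e^v).
\end{equation}
Define
\[
S=m\Phi(u)+\sum_r\int_{t-T_r}^tw_r\Phi(u)\,d\tau+(2\hat a-a)\Phi(v).
\]
The coefficients are positive and have total mass $2\hat a$, so $0\le S\le2\hat a\Delta$. Using $\dot m=\dot a-\dot n$ and \eqref{eq:v}, we get almost everywhere
\begin{align*}
\dot S={}&\Phi'(u)m\dot u+\sum_rw_r(t-T_r)\big\{\Phi(u)-\Phi(u(t-T_r))\big\}\\
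&+\dot a\{\Phi(u)-\Phi(v)\}+(\dot a)^-\Phi'(v)(u-v)+2\dot{\hat a}\,\Phi(v).
\end{align*}
Since $\xi'\in[0,B]$, we have $(\xi-\xi')[z]\le(\xi-\xi')z$ for every $z$. Substitute \eqref{eq:u} and apply \eqref{eq:breg} to the coefficients of $w_r$, $(\dot a)^+$ and $(\dot a)^-$:
\begin{align*}
\dot S\le{}&(\xi-\xi')e-\sum_rw_r(t-T_r)D\big(\tilde\xi(t),\tilde\xi(t-T_r)\big)\\
&-(\dot a)^+D(e^u,e^v)-(\dot a)^-D(e^v,e^u)+2\dot{\hat a}\Delta .
\end{align*}
Integrate, using $S(t)\ge0$ and $S(0)\le2\hat a(0)\Delta$. \done

The next inequality absorbs the error caused by the delays. It holds for changes of any size, which is why the result is global.

\begin{lemma}\label{le:young}
For all $X,Y,g>0$,
\[
\psi(g)\,d(X)+d(Y)/g+(X-1)(Y-1)\ge0,
\]
with equality only if $X=Y=1$.
\end{lemma}
\pf We may assume $(X-1)(Y-1)<0$. We may also assume $g\ge1$, since replacing $g<1$ by $1$ lowers the left side. Then $\psi(g)\ge ge^{g-1}\ge g$. Let $f(z)=e^z-1-z$. Maximizing over $Z>0$ gives $z(Z-1)\le d(Z)+f(z)$. For $0<z<1$,
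\[
f(z)=\sum_{k\ge2}\frac{z^k}{k!}<\sum_{k\ge2}\frac{z^k}{k(k-1)}=d(1-z).
\]
For such $z$, the formula $f(z)=z^2\int_0^1(1-\tau)e^{z\tau}d\tau$ gives $f(gz)\le g^2e^{g-1}f(z)$ and $f(z/g)\le f(z)/g^2$.

If $X=1-z<1<Y$, then
\[
z(Y-1)\le\frac{d(Y)+f(gz)}{g}<\frac{d(Y)}g+ge^{g-1}d(X).
\]
If $Y=1-z<1<X$, then
\[
z(X-1)\le g\,d(X)+gf(z/g)<g\,d(X)+\frac{d(Y)}g .
\]
Both cases give the strict inequality. \done

The last lemma will exclude periodic exchanges of traffic between routes. For a continuous periodic function, $\langle w\rangle$ is its mean and $\osc w=\max w-\min w$.

\begin{lemma}\label{le:osc}
If $w>0$ is continuous and periodic and $\osc\log w\le\Omega$, then
\[
\big\langle(w-\langle w\rangle)^+\big\rangle=\big\langle(w-\langle w\rangle)^-\big\rangle\le\langle w\rangle\tanh(\Omega/4).
\]
\end{lemma}
\pf The equality is immediate. Normalize $\langle w\rangle=1$, and suppose that $w$ is not constant, with minimum $l<1$ and maximum $L>1$. By convexity, $(w-1)^+\le(L-1)(w-l)/(L-l)$. The mean of the right side is
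\[
\frac{L+l-1-Ll}{L-l}\le\frac{L+l-2\sqrt{Ll}}{L-l}=\tanh\Big(\frac14\log\frac Ll\Big).
\]
\done

\subsection{Main Result}
\begin{theorem}\label{th:main}
Take any network, constant delays and utilities as in Section~\ref{sec:model}, any $\gamma\in[0,1]$ and any $p>1$. Let $\theta=4/5$; if $\gamma>0$, any $\theta\in(0,1)$ is allowed. Consider a solution of \eqref{eq:u}--\eqref{eq:v}, from any initial history, whose gains are $\theta$-admissible.

(a) The distance from $(x(t),\mu(t))$ to the set of optimal pairs of \eqref{eq:P} tends to zero. Each total rate $y_s(t)$ converges to its unique optimal value. If $\gamma>0$, then $x(t)$ converges to the unique maximizer.

(b) Let $F^*$ be the optimal value and $\bar x(t)=t^{-1}\int_0^tx\,d\tau$. For all $t>0$,
\[
F^*-F(\bar x(t))\le\frac Ct,\qquad \sum_jB_j\big(A\bar x(t)-c\big)_j^+\le\frac{2C}t,\qquad
C=C_0+\sum_i\frac{2\Delta_i}{\inf\kappa_i},
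\]
where $C_0$ depends only on the routes, delays, caps and offsets.

(c) Suppose also that $\gamma>0$, that $A$ has full row rank, that no link is almost saturated at the optimum, and that the gains are eventually constant. Then $(x(t),\mu(t))$ converges exponentially to the unique optimal pair.
\end{theorem}

The proof is in the Appendix. By Lemma~\ref{le:exist}(ii), each controller can guarantee the hypothesis by itself, for instance with the rule $\kappa_i=4/(5n_i)$, which needs no tuning. The following choice gives conditions at the equilibrium, in the form used in \cite{Liu}.

\begin{corollary}\label{co:nom}
Take $\theta$ as in Theorem~\ref{th:main}, $\theta'\in(0,\theta)$, and any constants $\kappa_i^0>0$. Use rules $K_i$ as in Lemma~\ref{le:exist}(ii) with $K_i(n)=\kappa_i^0$ whenever $\kappa_i^0n\le\theta'$. Then (a) and (b) hold for every initial history. If at every optimal pair
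\begin{equation}\label{eq:nom}
\kappa_j^0\sum_{r\in\R_j}\tilde x_rT_r<\theta'\quad(j\in\J),\qquad \kappa_r^0\tilde\lambda_rT_r<\theta'\quad(r\in\R),
\end{equation}
then $\kappa_i(t)=\kappa_i^0$ for all $i$ and all large $t$.
\end{corollary}
\pf The first claim follows from Lemma~\ref{le:exist}(ii). Step 3 of the proof of Theorem~\ref{th:main} shows that every limit point of $n_i(t)$ is the value of $n_i$ at an optimal pair. So \eqref{eq:nom} gives $\limsup\kappa_i^0n_i(t)<\theta'$. \done

\subsection{Result for $\alpha$-fair Utility Functions}
Let $U_s'(y)=W_sy^{-\alpha}$ with $W_s,\alpha>0$. Assumption H reads $\alpha p>1$ and is not needed for $\gamma=0$. A link may take $B_j=2(|\R_j|/c_j)^\alpha\max_{r\in\R_j}W_{s(r)}$. With $\gamma=0$ and $\kappa_i=4/(5n_i)$, the total rates converge from every initial history to the exact weighted $\alpha$-fair allocation, for every $\alpha>0$.

\noindent{\bf Remark 1:} For a source with $|s|\ge2$ routes, the approximation factor in \cite[Lemma 1]{Liu} is
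\[
\big(1+\gamma(|s|^{1/p}-1)\big)^q\ge1+(\gamma/p)\log2 .
\]
Making this factor at most $1+\delta$ therefore limits the loop gain permitted in \cite{Liu} to $\pi\delta/(4\log2)$. Theorem~\ref{th:main} permits $4/5$ with no approximation.

\section{Comparison with the Earlier Scheme}\label{sec:old}
In this section $0<\gamma<1$. With constant gains, which we denote by $k_j,k_s,\rho_s$, the scheme of \cite{Liu} is
\begin{equation}\label{eq:old}
\begin{aligned}
\dot\mu_j&=\frac{k_j\mu_j}p\Big(\sum_{r\in\R_j}x_r(t-T_{rj})-c_j\Big),\qquad
\dot\nu_s=\frac{k_s\nu_s}p\Big(y_s-\sum_{r\in s}x_r(t-T_r)\Big),\\
\dot{\bar y}_s&=\frac{q\rho_s}p\Big(\gamma\sum_{r\in s}x_r(t-T_r)^{1/q}+(1-\gamma)y_s^{1/q}-\bar y_s^{1/q}\Big).
\end{aligned}
\end{equation}
Now $\bar y_s$ is a state variable, $\eta_s=\bar y_s^{1/p}U_s'(\bar y_s)$, and the rates are defined by $x_r=(\gamma\eta_s/(\lambda_r-\nu_s))^p$ and $y_s=((1-\gamma)\eta_s/\nu_s)^p$.

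Consider an equilibrium with $Ax\le c$ at which, as in \cite{Liu}, $\beta_s:=-U_s''(\bar y_s)/U_s'(\bar y_s)-1/(p\bar y_s)$ is positive. Put
\[
\Gamma_1=\max_jk_j\sum_{r\in\R_j}x_rT_r,\qquad
\Gamma_2=\max_sk_s\sum_{r\in s}x_rT_r,\qquad
\Gamma_3=\max_s\rho_s\beta_s\sum_{r\in s}x_r^{1/q}T_r .
\]
The largest loop gain of a link is $\Gamma_1/p$.

\begin{theorem}\label{th:old}
(a) If $A$ has full row rank, no link is almost saturated, and
\begin{equation}\label{eq:plane}
\Gamma:=\frac{\Gamma_1}\gamma+\frac{1-\gamma}\gamma\,\Gamma_2+\gamma\Gamma_3<\frac\pi2,
\end{equation}
then the equilibrium of \eqref{eq:old} is locally exponentially stable.

(b) With one link and one route, the equilibrium is unstable if $\Gamma_1>\gamma\pi$, for all $k_s,\rho_s>0$.

(c) With one link, one route and $T_{jr}>0$, for all gains there is a positive continuous history from which $x_r$ tends to infinity in finite time.
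\end{theorem}

The proof is in the Appendix.

\noindent{\bf Remark 2:} The conditions of \cite[Theorem 3]{Liu} are $\Gamma_1,\Gamma_2<\gamma\pi/4$ and $\Gamma_3<\pi/4$. They imply \eqref{eq:plane}, which allows up to twice the link gain. The argument in \cite{Liu} uses the bound $\re(e^{-\ii\tau}/\ii\tau)\ge-2/\pi$, which fails for small $\tau$. Our proof does not use it.

\section{Conclusion}\label{sec:con}
With price extrapolation and local memory, multiplicative multi-path congestion control converges globally under a loop gain bound of $4/5$. This holds throughout the model of \cite{Liu}, including the exact problem. The result requires constant delays and exact knowledge of the round-trip times. When optimal pairs are not unique, we prove convergence to their set only. We do not claim that $4/5$ is optimal, and we have not studied packet-level behavior.

\section{Appendix}
We use the following standard facts on retarded equations \cite{HVL}. An equilibrium is locally exponentially stable if all characteristic roots of its linearization have negative real part, and unstable if some root has positive real part. Now multiply all delays of a linear equation by $h\in[0,1]$, keeping its coefficients fixed. The roots in the closed right half-plane are uniformly bounded. By Rouch\'e's theorem, if there are none for $h=0$ and no imaginary roots for any $h$, then there are none for $h=1$.

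\subsection{Proof of Theorem~\ref{th:main}}
\emph{Step 1: a network inequality.} For a quantity attached to route $r$, let the superscript $\circ$ denote its value at time $t-T_r$. Define
\begin{align*}
E_r(t)={}&\tilde x_r(t-2T_r)\sum_{j\in r}D\big(\tilde\mu_j(t-T_{jr}),\tilde\mu_j(t-T_{jr}-T_r)\big)\\
&+w_{rr}^\circ D(\tilde x_r,\tilde x_r^\circ)+(x_r-x_r^\circ)(\lambda_r-\lambda_r^\circ).
\end{align*}
By the log-sum inequality, the sum over $j$ is at least $D(\tilde\lambda_r,\tilde\lambda_r^\circ)$. With $X=\tilde x_r/\tilde x_r^\circ$, $Y=\tilde\lambda_r/\tilde\lambda_r^\circ$ and $g=\tilde x_r^\circ/\tilde x_r(t-2T_r)$, Lemma~\ref{le:young} gives
\[
E_r\ge\tilde x_r^\circ\tilde\lambda_r^\circ\big\{\psi(g)d(X)+d(Y)/g+(X-1)(Y-1)\big\}\ge0 .
\]
If $E_r(t)=0$, then $X=1$. The last two terms of $E_r$ then vanish, and hence so does the first. Thus
\begin{equation}\label{eq:zero}
E_r(t)=0\ \Rightarrow\ x_r(t)=x_r(t-T_r)\ \text{ and }\ \mu_j(t-T_{jr})=\mu_j(t-T_{jr}-T_r)\ \text{ for all }j\in r .
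\end{equation}

Fix $(x',\mu')$ in the box, and write $\delta x=x-x'$, $\delta\mu=\mu-\mu'$ and $\delta\lambda=\lambda-A^T\mu'$. Then
\[
e_j=(Ax'-c)_j+\sum_{r\in\R_j}\delta x_r(t-T_{rj}),\qquad
e_r=\partial_rF(x)-(A^T\mu')_r-2\delta\lambda_r+\delta\lambda_r^\circ .
\]
Add the inequalities of Lemma~\ref{le:store} over all controllers. In the terms of link $j$ that belong to route $r$, replace the time $\tau$ by $\tau-T_{jr}$. These terms are bounded on the box, so the integrals change by a bounded amount. The terms containing the weights become the first two terms of $E_r$. The products of rate and price deviations on route $r$ add up to
\[
-\delta x_r^\circ\delta\lambda_r+2\delta x_r\delta\lambda_r-\delta x_r\delta\lambda_r^\circ
=(x_r-x_r^\circ)(\lambda_r-\lambda_r^\circ)+\big\{\delta x_r\delta\lambda_r-\delta x_r^\circ\delta\lambda_r^\circ\big\}.
\]
The integral of the braces telescopes and is bounded as well. Let $C_0$ bound the sum of these boundary contributions. It depends only on the routes, delays, caps and offsets. For all $t\ge0$ we obtain
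\begin{equation}\label{eq:master}
\int_0^t\Big\{(x'-x)^T\big(\nabla F(x)-A^T\mu'\big)+(\mu'-\mu)^T(Ax'-c)+\sum_rE_r+\sum_i(\dot a_i)^+D(e^{u_i},e^{v_i})\Big\}d\tau\le C .
\end{equation}

\emph{Step 2: limit trajectories are periodic in each coordinate.} Take $(x',\mu')$ to be an optimal pair $(x^*,\mu^*)$. By optimality, the first two terms in \eqref{eq:master} add up to at least
\[
G(x)=(x^*-x)^T\big(\nabla F(x)-\nabla F(x^*)\big)\ge0 .
\]
Hence $G(x(t))$, $E_r(t)$ and $(\dot a_i)^+D(e^{u_i},e^{v_i})$ are integrable on $[0,\infty)$. Since $\dot a_i$ is bounded and $D(e^{u_i},e^{v_i})\ge\varepsilon_i(u_i-v_i)^2/2$, the reserve term $(\dot a_i)^+(u_i-v_i)$ is square integrable.

Let $t_k\to\infty$. By Lemma~\ref{le:exist}(i) and the Arzel\`a--Ascoli theorem, the translates $u_i(t_k+\cdot)$ and $a_i(t_k+\cdot)$ converge locally uniformly on $\mathbb R$ along a subsequence. So do the translates of $x,\mu,e_i,w_{ir},n_i,m_i,G$ and $E_r$. Until the end of Step 3, these symbols denote the limits.

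Integrability forces $G\equiv0$ and $E_r\equiv0$. The first identity gives $x\equiv x^*$ if $\gamma>0$, and $y_s\equiv y_s^*$ for all $s$ if $\gamma=0$. In both cases $\nabla F(x)$ is constant. By \eqref{eq:zero}, both $u_i$ and $w_{ir}$ have period $T_r$ for every $r\in\R_i$, and $w_{rr}=\tilde\lambda_r$. Consequently $n_i$ is constant, and
\begin{equation}\label{eq:elim}
e_i=\bar e_i\pm\sum_{r\in\R_i}\big(w_{ir}-\langle w_{ir}\rangle\big),\qquad m_i\ge\frac{1-\theta}\theta\,n_i .
\end{equation}
Here $\bar e_i$ is a constant, and the sign is $+$ for links and $-$ for routes.

Along the translates, the sum in \eqref{eq:u} tends to zero locally uniformly, and the reserve term tends to zero in $L^1$ on bounded intervals. Also $[z]_i\le z$ when $\xi_i>0$, and $[z]_i\ge z$ when $\xi_i<B_i$. If the limit satisfies one of these strict inequalities on an open interval, then so do the late translates on each compact subinterval. Integrating \eqref{eq:u} there and passing to the limit gives
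\begin{align}
u_i(\tau_2)-u_i(\tau_1)&\le\int_{\tau_1}^{\tau_2}\frac{e_i}{m_i}\,d\tau\quad\text{if $\xi_i>0$ on }(\tau_1,\tau_2),\label{eq:up}\\
u_i(\tau_2)-u_i(\tau_1)&\ge\int_{\tau_1}^{\tau_2}\frac{e_i}{m_i}\,d\tau\quad\text{if $\xi_i<B_i$ on }(\tau_1,\tau_2).\label{eq:down}
\end{align}

\emph{Step 3: limit trajectories are constant.} Let $\Omega_i=\max_{r\in\R_i}\osc\log w_{ir}$. We claim that
\begin{equation}\label{eq:contract}
\osc u_i\le\frac\theta{1-\theta}\tanh(\Omega_i/4).
\end{equation}
We may assume that $u_i$ is not constant. Suppose first that $\bar e_i\le0$. Let $\tau_2$ be a time at which $u_i$ attains its maximum, and $\tau_1$ the last earlier time at which it attains its minimum. Then $\xi_i>0$ on $(\tau_1,\tau_2)$, and $\tau_2-\tau_1\le T_r$ for every $r\in\R_i$. By \eqref{eq:up}, \eqref{eq:elim} and Lemma~\ref{le:osc},
\[
\osc u_i\le\frac{\theta}{(1-\theta)n_i}\int_{\tau_1}^{\tau_2}e_i^+\,d\tau
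\le\frac{\theta}{(1-\theta)n_i}\sum_{r\in\R_i}T_r\langle w_{ir}\rangle\tanh(\Omega_i/4).
\]
Since $n_i=\sum_{r\in\R_i}T_r\langle w_{ir}\rangle$, this is \eqref{eq:contract}. If $\bar e_i\ge0$, apply \eqref{eq:down} to a passage from the maximum to the minimum, and bound the integral of $e_i^-$ in the same way.

If $\gamma>0$, then $x$ is constant. So $\Omega_j=0$ for every link, and $\mu$ is constant by \eqref{eq:contract}. If $\gamma=0$, let $\Omega=\max_i\osc u_i$. Each weight is a sum of translates of functions $e^{u_{i'}}$, so $\Omega_i\le\Omega$ for every $i$. With $\theta=4/5$, \eqref{eq:contract} gives $\Omega\le4\tanh(\Omega/4)$, and therefore $\Omega=0$.

In both cases the limit $(x,\mu)$ is constant. Then \eqref{eq:up} and \eqref{eq:down} imply \eqref{eq:box}, so the limit is an optimal pair. Thus every sequence $t_k\to\infty$ has a subsequence along which the translates converge locally uniformly to a constant optimal pair. Together with the strict concavity of $U_s$, and of $F$ when $\gamma>0$, this proves (a).

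\emph{Step 4: time averages.} Take $x'=x^*$ in \eqref{eq:master}, with any $\mu'$ in the box. We have $(x^*-x)^T\nabla F(x)\ge F^*-F(x)$ and $\mu^T(c-Ax^*)\ge0$. Jensen's inequality then gives
\[
F^*-F(\bar x)+\mu'^T(A\bar x-c)\le C/t .
\]
The choice $\mu'=0$ gives the first bound in (b). For the second, take $\mu_j'=B_j$ where $(A\bar x-c)_j>0$ and $\mu_j'=0$ elsewhere, and use
\[
F^*-F(\bar x)\ge-\mu^{*T}(A\bar x-c)\ge-\tfrac12\sum_jB_j(A\bar x-c)_j^+ .
\]

\emph{Step 5: exponential convergence.} Under the hypotheses of (c), $A^T\mu^*=\nabla F(x^*)$ determines $\mu^*$, so the solution converges to $(x^*,\mu^*)$. The reserve terms eventually vanish. If $\mu_j^*=0$, the expression in the bracket of link $j$ has a negative limit, so $\mu_j(t)=0$ for large $t$. All other variables are eventually interior to the box. They satisfy an autonomous retarded equation, in which the Lipschitz coefficients $w_{ir}$ and $1/m_i$ multiply terms that vanish at the equilibrium. These coefficients may therefore be frozen in the linearization.

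Let $H=-\nabla^2F(x^*)$ and $\chi_r=1-e^{-\omega T_r}$. A mode $e^{\omega t}(\delta x,\delta\mu)$, with $\delta\mu_j=0$ where $\mu_j^*=0$, satisfies
\begin{align*}
\Big(m_j\omega+\sum_{r\in\R_j}\tilde x_r\chi_r\Big)\frac{\delta\mu_j}{\tilde\mu_j}&=\sum_{r\in\R_j}e^{-\omega T_{rj}}\delta x_r\qquad(\mu_j^*>0),\\
\big(m_r\omega+\tilde\lambda_r\chi_r\big)\frac{\delta x_r}{\tilde x_r}+(H\delta x)_r&=-(1+\chi_r)\delta\lambda_r,
\end{align*}
where $\delta\lambda_r=\sum_{j\in r}e^{-\omega T_{jr}}\delta\mu_j$. Multiply by $\overline{\delta\mu_j}$ and $\overline{\delta x_r}$, add, and take real parts. For imaginary $\omega$ the result is
\[
\overline{\delta x}^{\,T}H\delta x+\sum_r(\re\chi_r)\Big\{\tilde x_r\sum_{j\in r}\frac{|\delta\mu_j|^2}{\tilde\mu_j}+\frac{\tilde\lambda_r}{\tilde x_r}|\delta x_r|^2+2\re\big(\delta x_r\overline{\delta\lambda_r}\big)\Big\}=0 .
\]
Here $\re\chi_r\ge0$. The braces are nonnegative because $|\delta\lambda_r|^2\le\tilde\lambda_r\sum_{j\in r}|\delta\mu_j|^2/\tilde\mu_j$. Hence $\delta x=0$.

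If $\omega\ne0$, the coefficient of $\delta\mu_j$ is nonzero: its real part vanishes only when all the $\chi_r$ in it do, and then $m_j\omega$ remains. So $\delta\mu=0$. If $\omega=0$, then $A^T\delta\mu=0$, and again $\delta\mu=0$. The same argument applies to the scaled delays. For $h=0$, the same summation gives
\[
(\re\omega)\sum_im_i|\delta\xi_i|^2/\tilde\xi_i+\overline{\delta x}^{\,T}H\delta x=0,
\]
which excludes $\re\omega>0$. The linearization is therefore stable, and (c) follows. \done

\subsection{Proof of Theorem~\ref{th:old}}
(a) Put $g_r=\lambda_r-\nu_s$ for $r\in s$. At the equilibrium, $y_s=\sum_{r\in s}x_r$ and
\begin{equation}\label{eq:g}
g_r=\gamma\eta_sx_r^{-1/p},\qquad \frac{\nu_s}{g_r}=\frac{1-\gamma}\gamma\Big(\frac{x_r}{y_s}\Big)^{1/p}\le\frac{1-\gamma}\gamma,\qquad\frac{\lambda_r}{g_r}\le\frac1\gamma .
\end{equation}
The linearized equation of a link with $\mu_j=0$ involves only its own price and is stable, so we discard those links. For a mode with exponent $\omega$, set
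\[
b_s=\beta_s\delta\bar y_s,\qquad \ell_r=g_rb_s-\delta\nu_s+\sum_{j\in r}e^{-\omega T_{jr}}\delta\mu_j,\qquad \ell_s=\nu_sb_s+\delta\nu_s .
\]
Then $\delta x_r=-px_r\ell_r/g_r$ and $\delta y_s=-py_s\ell_s/\nu_s$, and \eqref{eq:old} linearizes to
\begin{equation}\label{eq:lin}
\begin{aligned}
\frac{\omega\,\delta\mu_j}{k_j\mu_j}&=-\sum_{r\in\R_j}\frac{x_r}{g_r}e^{-\omega T_{rj}}\ell_r,\qquad
\frac{\omega\,\delta\nu_s}{k_s\nu_s}=\sum_{r\in s}\frac{x_r}{g_r}e^{-\omega T_r}\ell_r-\frac{y_s}{\nu_s}\ell_s,\\
\frac{\omega\,\eta_sb_s}{\rho_s\beta_s}&=-\sum_{r\in s}x_re^{-\omega T_r}\ell_r-y_s\ell_s-\frac{U_s'(\bar y_s)}{p\beta_s}b_s .
\end{aligned}
\end{equation}
Define
\[
N_1=\sum_j\frac{|\delta\mu_j|^2}{k_j\mu_j},\quad N_2=\sum_s\frac{|\delta\nu_s|^2}{k_s\nu_s},\quad N_3=\sum_s\frac{\eta_s|b_s|^2}{\rho_s\beta_s},\quad
Q=\sum_s\Big(\frac{y_s}{\nu_s}|\ell_s|^2+\frac{U_s'(\bar y_s)}{p\beta_s}|b_s|^2\Big),
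\]
and $N=N_1+N_2+N_3$. Multiply \eqref{eq:lin} by the conjugate variables and add. If $\omega$ is imaginary, or if all delays are zero, we obtain
\begin{equation}\label{eq:energy}
\omega N+\sum_r\frac{x_r}{g_r}e^{-\omega T_r}|\ell_r|^2+Q=0 .
\end{equation}
If $\omega=0$, or if the delays are zero and $\re\omega\ge0$, then all $\ell_r$, $\ell_s$ and $b_s$ vanish. Hence $\delta\nu=0$, and $\delta\mu=0$ by the rank assumption.

It remains to exclude $\omega=\ii\phi$ with $\phi>0$. We have $\sin\tau-\frac2\pi\cos\tau\le\frac2\pi\tau$ for $\tau\ge0$. Indeed, $\tau+\cos\tau-\frac\pi2\sin\tau$ decreases to $0$ on $[0,\pi/2]$, increases on $[\pi/2,\pi]$, and is at least $\pi/2-1$ afterwards. Adding $2/\pi$ times the real part of \eqref{eq:energy} to its imaginary part therefore gives
\[
N\le\frac2\pi\sum_r\frac{x_rT_r}{g_r}|\ell_r|^2 .
\]
Apply Minkowski's inequality to the three parts of $\ell_r$. By \eqref{eq:g} and $(\sum_{j\in r}|\delta\mu_j|)^2\le\lambda_r\sum_{j\in r}|\delta\mu_j|^2/\mu_j$, the last sum is at most
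\[
\Big(\sqrt{\Gamma_1N_1/\gamma}+\sqrt{(1-\gamma)\Gamma_2N_2/\gamma}+\sqrt{\gamma\Gamma_3N_3}\Big)^2\le\Gamma N .
\]
Since $\Gamma<\pi/2$, we get $N=0$. Scaling the delays by $h\le1$ preserves \eqref{eq:plane}, so (a) follows.

(b) Choose the time unit so that $T_r=1$. Here $x_r=y_s$, so $g_r=\gamma\mu_j$. With $\zeta=(e^{-\omega T_{jr}}\delta\mu_j,\delta\nu_s,b_s)^T$ and $R=(1,-1,g_r)^T$, system \eqref{eq:lin} reads
\[
(\omega M+P)\zeta=-(x_r/g_r)e^{-\omega}RR^T\zeta .
\]
The matrix $M$ is positive diagonal. The matrix $P$ of the form $Q$ is real, positive semidefinite, and has zero first row and column. So $\omega$ with $\re\omega>0$ is a root if $e^\omega=-Z(\omega)$, where
\[
Z(\omega)=\frac{x_r}{g_r}R^T(\omega M+P)^{-1}R=\frac{\Gamma_1}{\gamma\omega}+\sum_{l=1}^2\frac{f_l}{\omega+d_l},\qquad f_l,d_l\ge0 .
\]
The last form comes from diagonalizing $M^{-1/2}PM^{-1/2}$.

Let $\omega=\sigma+\ii\phi$ with $0\le\sigma\le L$ and $\pi/2\le\phi\le\pi$. On this rectangle $Z\ne0$ and $\arg Z\in[-\pi/2,0]$. Hence $\phi-\pi-\arg Z$ is nonpositive at $\phi=\pi/2$ and nonnegative at $\phi=\pi$. The function $\sigma-\log|Z|$ is negative at $\sigma=0$, where $|Z|\ge|\operatorname{Im}Z|\ge\Gamma_1/(\gamma\pi)>1$, and it is positive at $\sigma=L$ for large $L$. By the Poincar\'e--Miranda theorem the two functions have a common zero. There $e^\omega=-Z(\omega)$ and $\sigma>0$, which proves instability.

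(c) Let $\nu_s$ and $\bar y_s$ have their equilibrium values up to time $0$. Let $\mu_j$ have its equilibrium value up to time $-T_{jr}$, and then decrease linearly to $\nu_s/2$ at time $0$. Then $x_r$ is at equilibrium for $t\le0$. Since $T_{jr}\le T_r$, the variables $\nu_s$ and $\bar y_s$ remain at equilibrium on $[0,T_{jr}]$ as long as the solution exists. Thus $\lambda_r(t)-\nu_s$ decreases to zero before time $T_{jr}$, and $x_r(t)\to\infty$. \done

\begin{thebibliography}{99}
\bibitem{Liu} Y. Liu et al., ``A large family of multi-path dual congestion control algorithms,'' arXiv:1104.3636, 2011.
\bibitem{Voice} T. Voice, ``Stability of multi-path dual congestion control algorithms,'' \emph{IEEE/ACM Trans. Netw.}, vol. 15, 2007.
\bibitem{KMT} F. Kelly, A. Maulloo and D. Tan, ``Rate control for communication networks: shadow prices, proportional fairness and stability,'' \emph{J. Oper. Res. Soc.}, vol. 49, 1998.
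\bibitem{Kelly} F. Kelly, ``Fairness and stability of end-to-end congestion control,'' \emph{Eur. J. Control}, vol. 9, 2003.
\bibitem{KV} F. Kelly and T. Voice, ``Stability of end-to-end algorithms for joint routing and rate control,'' \emph{Comput. Commun. Rev.}, vol. 35, 2005.
\bibitem{Feng12} W. Feng et al., ``Robust global stability to delays of a multi-path dual congestion control algorithm,'' \emph{Systems Control Lett.}, pp. 535--542, 2012.
\bibitem{Feng14} W. Feng et al., ``A family of multi-path congestion control algorithms with global stability and delay robustness,'' \emph{Automatica}, 2014.
\bibitem{LS} X. Lin and N. B. Shroff, ``Utility maximization for communication networks with multipath routing,'' \emph{IEEE Trans. Automat. Control}, vol. 51, 2006.
\bibitem{Hat} T. Hatanaka, N. Chopra, T. Ishizaki and N. Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' arXiv:1609.04666.
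\bibitem{Li} M. Li, S. Yamashita, T. Hatanaka and G. Chesi, ``Smooth dynamics for distributed constrained optimization with heterogeneous delays,'' arXiv:2002.12584.
\bibitem{CV} P. L. Combettes and B. C. V\~u, ``Variable metric forward-backward splitting with applications to monotone inclusions in duality,'' \emph{Optimization}, vol. 63, 2014.
\bibitem{CC} Y. K. Cheung and R. Cole, ``Amortized analysis of asynchronous price dynamics,'' arXiv:1806.10952.
\bibitem{CP} A. Chambolle and T. Pock, ``On the ergodic convergence rates of a first-order primal-dual algorithm,'' \emph{Math. Program.}, vol. 159, 2016.
\bibitem{PM} F. Paganini and E. Mallada, ``A unified approach to congestion control and node-based multipath routing,'' \emph{IEEE/ACM Trans. Netw.}, vol. 17, 2009.
\bibitem{Banker} J. Huang, Y. Dai and L. Huang, ``Banker online mirror descent: a universal approach for delayed online bandit learning,'' ICML 2023, arXiv:2301.10500.
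\bibitem{MAO} E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko and M. Zhang, ``Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents,'' arXiv:2611.07773.
\bibitem{KLRS} \L. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, ``An explicit formula for the Skorokhod map on $[0,a]$,'' \emph{Ann. Probab.}, vol. 35, 2007.
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\end{thebibliography}
\end{document}
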